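# Minimum DNFs of Boolean Functions Defined by a Fixed Number of Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Boolean function is a $k$-interval function if its truepoints, read as $n$-bit numbers, form a union of at most $k$ intervals. For $k=1$, a DNF with the minimum number of terms can be computed from the endpoints in polynomial time. In this paper we prove that for every fixed $k\ge 100$ it is $\Sigma_2^p$-complete to decide whether a $k$-interval function, given by its endpoints, has a DNF with at most a given number of terms. The same holds for the number of literals if $k\ge 157$. In particular, DNF minimization is $\Sigma_2^p$-complete for functions given by decision trees or by OBDDs of constant width. The proof shows that a partially defined Boolean function specified by a constant number of intervals can force its shortest extensions to contain an encoding of an arbitrary formula.

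**Key–Words:** interval function, DNF minimization, partially defined Boolean function, polynomial hierarchy

## 1 Introduction

The study of interval functions began with a minimization problem. Motivated by test generation for hardware, Schieber, Geist and Zaks [10] asked for a shortest DNF which is true exactly on the $n$-bit numbers of a given interval $[a,b]$, and they showed how to find one in polynomial time. Čepek, Kronus and Kučera [5] then gave a polynomial-time algorithm for finding an interval extension of a partially defined Boolean function (pdBf). Several questions stay tractable for more intervals. Čepek and Hušek [4] recognize functions representable by a constant number of intervals within tractable classes of DNFs. The standard queries of knowledge compilation can be answered in polynomial time on lists of endpoints, also called switch-lists [3].

The original minimization problem has resisted such a generalization. For two intervals, Dubovský [7] obtained an exact algorithm for a subclass and analyzed an approximation algorithm. For $k$ intervals, Bártek [2] gave a $2k$-approximation algorithm. If $k$ is unbounded, the problem is NP-hard, because a truth table is a list of intervals and minimization from a truth table is NP-hard by a theorem of Masek (see [1]). To our knowledge, neither a polynomial-time algorithm nor a hardness result was known for any fixed $k\ge 2$.

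There are good reasons to expect an algorithm. For fixed $k$, the input is just a word of length $n$ over a fixed alphabet, whose $t$-th letter lists the $t$-th bits of the endpoints. The function has an OBDD of constant width, a decision tree of linear size, and polynomially many prime implicants. For functions given by arbitrary DNFs, on the other hand, minimization is $\Sigma_2^p$-complete by a theorem of Umans [13], see also [14].

In this paper we show that a fixed number of intervals already carries the full complexity of the general problem. Minimizing the number of terms is $\Sigma_2^p$-complete for unions of $100$ intervals, and minimizing the number of literals is $\Sigma_2^p$-complete for unions of $157$ intervals. So the result of [10] does not extend to every fixed $k$ unless P = NP. Umans's theorem is thereby strengthened to functions given by decision trees, by OBDDs of constant width, or by switch-lists of constant length. We also show that it is $\Pi_2^p$-complete to decide whether a given DNF of a $100$-interval function has the minimum number of terms. The cases $2\le k\le 99$ remain open.

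### 1.1 Outline

Section 2 fixes the notation and prepares the problem from which we reduce. In Section 3 we introduce clause schemes and translate them, by way of pdBfs, into functions with few intervals. In Section 4 we construct hard schemes with a fixed number of rules and tests, and we derive the main theorem. Section 5 lists some open problems.

## 2 Notation and definitions

A *literal* is a variable or its negation. For a set $L$ of literals, $\overline L$ is the set of their negations. A *term* is a conjunction and a *clause* is a disjunction of literals on distinct variables. A *DNF* is a disjunction of terms and a *CNF* is a conjunction of clauses. We identify a set of clauses with its conjunction. One clause or term *contains* another if it has all of its literals. A *prime implicant* of $f$ is a term which implies $f$ and contains no other such term. A function is *unate* if it has a DNF in which no variable occurs with both signs.

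We write $\mathrm{dnf}(f)$ for the least number of terms, and $\mathrm{lit}(f)$ for the least number of literal occurrences, in a DNF of $f$. All reductions are polynomial-time many-one reductions.

Variables always come in a specified order, and a vector is identified with the number it represents, the first bit being the most significant. An *interval* is a set of consecutive numbers, given by its endpoints. We identify a set of vectors with its characteristic function. The symbols $\vec 0$, $\vec 1$ and $\vec e_j$ denote the all-zero vector, the all-one vector, and the vector whose only one is at position $j$.

**Definition 1.** *A Boolean function is a* $k$-interval function *if its set of truepoints is a union of at most $k$ intervals.*

A $k$-interval function changes its value between consecutive numbers at most $2k$ times. Hence at most $2k$ prefixes of each length leave the value undetermined. Querying the variables in order thus gives a decision tree, and so an OBDD, with at most $2k$ inner nodes on each level. In particular $\mathrm{dnf}(f)\le 2kn+1$.

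**Definition 2.** *A* pdBf *is a pair $(T,F)$ of disjoint subsets of $\{0,1\}^n$. A CNF* extends *$(T,F)$ if it is true on $T$ and false on $F$.*

In [5] the sets $T$ and $F$ are listed vector by vector. Here they will be given as unions of intervals. We need two elementary facts about intervals.

**Lemma 3.** *Let $\vec a\in\{0,1\}^n$, $1\le\alpha\le\beta\le n$ and $\gamma\in\{0,1\}$. The vectors whose first difference from $\vec a$ occurs at a position $t$ with $\alpha\le t\le\beta$ and $a_t=\gamma$ form an interval (possibly empty).*

**Proof :** For $\gamma=0$, these are the vectors which agree with $\vec a$ in the first $\alpha-1$ bits and whose first $\beta$ bits form a larger number than the first $\beta$ bits of $\vec a$. Each of the two conditions defines an interval. For $\gamma=1$, replace "larger" by "smaller". □

Call an interval *one-sided* if it is defined by fixing a prefix and imposing only a lower bound, or only an upper bound, on the number formed by the remaining bits.

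**Lemma 4.** *Every interval is a disjoint union of at most two one-sided intervals. A one-sided interval $I\subseteq\{0,1\}^n$ and its complement have at most $n+1$ prime implicants each, and these can be listed in polynomial time. In every DNF of $I$, the prime implicants of $I$ are contained in pairwise distinct terms.*

**Proof :** Split the interval at the first bit in which its endpoints differ, if there is one. As in [5], the condition $x\ge a$ equals $x_1\wedge[x'\ge a']$ if $a_1=1$ and $x_1\vee[x'\ge a']$ if $a_1=0$, where the primes denote deletion of the first bit. Upper bounds are symmetric. By induction, $I$ and its complement have DNFs with at most $n+1$ terms in which no variable occurs with both signs. Deleting absorbed terms from such a DNF leaves exactly the prime implicants, and a unate function has only one DNF consisting of prime implicants [6]. The last claim follows by shortening each term of a given DNF to a prime implicant. □

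We now describe the source of our reduction. Let $n_1\ge 3$ be odd, $n_2=n_1+1$ and $n_3=n_1+2$. These three numbers are pairwise coprime. Consider variables $z_{i,j}$ with $i\in\{1,2,3\}$ and $0\le j<n_i$. A *transversal clause* is a clause of one of the forms
$$z_{1,j_1}\vee z_{2,j_2}\vee z_{3,j_3}\quad(\textit{positive}),\qquad \overline z_{1,j_1}\vee \overline z_{2,j_2}\vee \overline z_{3,j_3}\quad(\textit{negative}).$$
An instance of SELECTION consists of $n_1$ in unary, two sets $\Psi,\Omega$ of transversal clauses, and an integer $1\le \ell\le|\Omega|$. The question is whether there is $A\subseteq\Omega$ with $|A|\le\ell$ such that
$$z_{1,0}\wedge z_{2,0}\wedge z_{3,0}\wedge\Psi\wedge A \tag{1}$$
is unsatisfiable. This is a variant of Umans's Succinct Set Cover problem [12]. We include a proof for the form we need.

**Lemma 5.** *SELECTION is $\Sigma_2^p$-hard.*

**Proof :** We reduce from deciding $\exists v_1\ldots v_\ell\,\forall \vec w\;\varphi(\vec v,\vec w)$, where $\varphi$ is a propositional formula and $\ell\ge1$ [11]. Take new variables $v'_1,\ldots,v'_\ell$, put $V=\{v_1,v'_1,\ldots,v_\ell,v'_\ell\}$, and let
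$$\theta=\bigvee_{j}(\overline v_j\wedge \overline{v'_j})\ \vee\ \Big(\neg\varphi(\vec v,\vec w)\wedge\bigwedge_j (v_j\ne v'_j)\Big).$$
Suppose that setting at most $\ell$ variables of $V$ to $1$ makes $\theta$ unsatisfiable. Because of the first disjunction, exactly one variable of each pair $v_j,v'_j$ has been set. After any choice of one variable from each pair, $\theta$ is satisfiable if and only if $\neg\varphi(\vec v,\cdot)$ is satisfiable for the vector $\vec v$ in which $v_j=1$ exactly when $v_j$ was chosen. So the quantified formula is true if and only if setting at most $\ell$ variables of $V$ to $1$ can make $\theta$ unsatisfiable.

Introducing a variable for each subformula, we replace $\theta$ by a CNF $\Theta$ whose models project onto the models of $\theta$. We write its clauses as $\lambda_1\vee\lambda_2\vee\lambda_3$, with repetitions allowed. Let $m$ be the number of variables. Identify the $2m$ literals with the numbers $2,\ldots,2m+1$ and put $n_1=2m+3$. Let $\Psi$ consist of

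- $\overline z_{i,1}$ for each $i$;
- $z_{i,\lambda}\vee z_{i',\overline\lambda}$ and $\overline z_{i,\lambda}\vee \overline z_{i',\overline\lambda}$ for each literal $\lambda$ and all $i\ne i'$;
- $z_{1,\lambda_1}\vee z_{2,\lambda_2}\vee z_{3,\lambda_3}$ for each clause of $\Theta$.

Let $\Omega$ consist of the clauses $z_{1,v}$ for $v\in V$. To make all these clauses transversal, add for each missing first index $i$ the literal $\overline z_{i,0}$ to a negative clause and the literal $z_{i,1}$ to a positive clause.

In a model of (1) we have $z_{i,0}=1$ and therefore $z_{i,1}=0$ for all $i$, so the added literals are false. The second group of clauses says that $z_{i,\lambda}\neq z_{i',\overline\lambda}$ whenever $i\ne i'$. As there are three indices, this is equivalent to $z_{1,\lambda}=z_{2,\lambda}=z_{3,\lambda}\ne z_{1,\overline\lambda}$ for all $\lambda$. Hence (1) is satisfiable if and only if $\Theta$ has a model in which the variables corresponding to $A$ are true. □

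## 3 Encoding Clause Schemes by Intervals

Our reduction passes through a problem in which one must choose clauses of prescribed shapes that exclude prescribed intervals.

**Definition 6.** *A* scheme *consists of an ordered set $X$ of variables, a nonempty list of rules, and a list of tests.*

- *A* rule *is a tuple $R=(q;L_1,\ldots,L_w)$. The* quota *$q\ge1$ is given in unary, and $w\ge 1$ is the* width. *The $L_s$ are nonempty sets of literals, and no variable occurs twice in these sets taken together. An* $R$-clause *is a clause $\lambda_1\vee\dots\vee\lambda_w$ with $\lambda_s\in L_s$ for all $s$.*
- *A* test *is a pair $(J,I)$, where $J$ is a nonempty set of rules and $I\subseteq\{0,1\}^X$ is an interval.*

*Let a set $\Phi(R)$ of $R$-clauses, of size at most the quota of $R$, be chosen for each rule $R$. This choice* passes *the test $(J,I)$ if no vector of $I$ satisfies $\bigwedge_{R\in J}\Phi(R)$. It is a* solution *if it passes all tests.*

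In this section the scheme has rules $R_j=(q_j;L_{j,1},\ldots,L_{j,w_j})$ for $1\le j\le\rho$, total width $W=\sum_j w_j$, and $\tau$ tests. Put $Q=\max_j q_j$. For each $j$ fix a vector $\vec d_j\in\{0,1\}^X$ on which all literals of $R_j$ are false. Let $\vec d_{j,s}$ arise from $\vec d_j$ by flipping the variables of $L_{j,s}$.

We use vectors $(\vec g,\vec x,\vec u)$, with bits in this order, where $\vec g=(g_0,\ldots,g_\rho)$, $\vec x\in\{0,1\}^X$ and $\vec u=(u_1,\ldots,u_Q)$. A star stands for an arbitrary block. For a set $J$ of rules, let $\vec g_J=\vec e_0+\sum_{R_j\in J}\vec e_j$.

**Algorithm 7.** INTERVALS

**Input:** *A scheme.*
**Output:** *A function $f$, given by intervals, and a number $K^*$.*

1. Start with $T:=\{(\vec 0,*,*)\}$ and $F:=\emptyset$.
2. Put $(\vec e_0,\vec 0,\vec u)$ into $T$ if $\vec u=\vec 0$, and into $F$ otherwise.
3. For each $j\ge1$, put $(\vec e_j,\vec d_j,\vec u)$ into $T$ if $u_1=\dots=u_{q_j}=1$, and into $F$ otherwise.
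4. For each $j\ge 1$ and $s\le w_j$, put all vectors $(\vec e_j,\vec d_{j,s},*)$ into $T$.
5. For each test $(J,I)$, put all vectors $(\vec g_J,\vec x,*)$ with $\vec x\in I$ into $F$.
6. Let $I_1,\ldots,I_r$ be the maximal intervals of the complement of $T\cup F$.
7. Take new most significant bits $\vec c=(c_1,\ldots,c_r)$. For $\vec v=(\vec g,\vec x,\vec u)$, let $f(\vec c,\vec v)=1$ if and only if either $\vec c=\vec 1$ and $\vec v\notin T$, or $\vec c=\vec 1-\vec e_i$ and $\vec v\in I_i$ for some $i$.
8. Put $K:=Q+\sum_j q_j$. Return $f$ and $K^*:=K+\sum_{i=1}^r\mathrm{dnf}(I_i)$.

The sets $T$ and $F$ are disjoint, since $\vec d_{j,s}\neq\vec d_j$ and each $\vec g_J$ has at least two ones. Also $r\ge1$, because the vectors $(\vec e_0,\vec x,*)$ with $\vec x\neq\vec 0$ lie in neither set.

The bit $g_j$ activates the clauses of rule $R_j$, and the bits $\vec u$ serve to count them. Steps 1–4 force an extension to spend $K$ clauses of known shapes. An extension with only $K$ clauses must use the same clauses to exclude the vectors of step 5. Steps 6 and 7 remove the undefined points at a known cost.

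The correctness proof has three parts. Lemma 8 describes the intended extensions. Lemma 9 finds one of them inside every extension with $K$ clauses. It uses the familiar method of falsepoints no two of which can be excluded by one clause (see [9]). Lemma 10 passes to the total function, and it adapts an idea of Gimpel [8], see also [1].

A *core CNF* is a CNF of the form
$$\bigwedge_{t=1}^{Q}(\overline g_0\vee\overline u_t)\ \wedge\ \bigwedge_{j=1}^{\rho}\bigwedge_{t=1}^{q_j}(\overline g_j\vee C_{j,t}\vee u_t),$$
where each $C_{j,t}$ is an $R_j$-clause, with repetitions allowed. It has $K$ clauses and $K'=2Q+\sum_j q_j(w_j+2)$ literals. It determines the choice $\Phi(R_j)=\{C_{j,1},\ldots,C_{j,q_j}\}$.

**Lemma 8.** *A core CNF is true on $T$ and false on the vectors put into $F$ in steps 2 and 3. It is false on all vectors added for a test in step 5 if and only if its choice passes this test. In particular, some core CNF extends $(T,F)$ if and only if the scheme has a solution.*

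**Proof :** For $\vec g=\vec 0$ all clauses are true. For $\vec g=\vec e_0$ the CNF says that $\vec u=\vec 0$. For $\vec g=\vec e_j$ with $j\ge1$ it reduces to $\bigwedge_t(C_{j,t}\vee u_t)$. This is true if $\vec x=\vec d_{j,s}$, and it equals $u_1\wedge\dots\wedge u_{q_j}$ if $\vec x=\vec d_j$. For $\vec g=\vec g_J$ the CNF says that $\vec u=\vec 0$ and that $\vec x$ satisfies $\bigwedge_{R\in J}\Phi(R)$. For the last claim, note that a solution remains a solution when its quotas are filled with arbitrary, possibly repeated, clauses of the right shapes. □

**Lemma 9.** *Every CNF extending $(T,F)$ has $K$ distinct clauses which contain, respectively, the $K$ clauses of some core CNF. If it has no further clause, then the scheme has a solution.*

**Proof :** Consider the following $K$ vectors of $F$:
$$\vec b_{0,t}=(\vec e_0,\vec 0,\vec e_t)\quad(t\le Q),\qquad \vec b_{j,t}=(\vec e_j,\vec d_j,\vec 1-\vec e_t)\quad(j\ge1,\ t\le q_j).$$
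For each of them pick a clause $G_{j,t}$ of the extension which is false on $\vec b_{j,t}$. If flipping a set of variables turns $\vec b_{j,t}$ into a vector of $T$, then $G_{j,t}$ has a literal on one of these variables, and this literal is false on $\vec b_{j,t}$.

Flipping $g_j$ shows that $G_{j,t}$ contains $\overline g_j$. Flipping $u_t$ shows that it contains $\overline u_t$ if $j=0$, and $u_t$ if $j\ge1$. For $j\ge1$, flipping the variables of $L_{j,s}$ shows that it contains a literal of $L_{j,s}$. Hence the clauses $G_{j,t}$ contain the clauses of a core CNF. They are distinct, because the literals on $g_j$ and $u_t$ make $G_{j,t}$ true on every other vector $\vec b_{j',t'}$.

If the extension has no further clause, then this core CNF implies it and is therefore false on $F$. By Lemma 8 the scheme has a solution. □

**Lemma 10.** *If $\mu$ is the least number of clauses in a CNF extending $(T,F)$, then $\mathrm{dnf}(f)=\mu+\sum_i\mathrm{dnf}(I_i)$.*

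**Proof :** Let $\mathcal F_0$ be the DNF obtained by negating a CNF extension, and let $\mathcal F_i$ be a DNF of $I_i$. Then
$$\Big(\mathcal F_0\wedge\bigwedge_{j}c_j\Big)\ \vee\ \bigvee_{i=1}^r\Big(\mathcal F_i\wedge\bigwedge_{j\ne i}c_j\Big) \tag{2}$$
represents $f$. Distributing the conjunctions gives the upper bound.

Conversely, take any DNF of $f$. For $i\ge 1$, let *group $i$* consist of its terms which are true on some vector with $\vec c=\vec 1-\vec e_i$. Such a term contains $c_j$ for all $j\ne i$, since $f$ vanishes when $\vec c$ has two zeros. The $\vec v$-parts of the terms of group $i$ form a DNF of $I_i$.

Let *group $0$* consist of the terms which are true on some $(\vec 1,\vec v)$ with $\vec v\in F$. Such a term contains every $c_j$, since $f(\vec 1-\vec e_j,\vec v)=0$. The $\vec v$-parts of these terms cover $F$ and avoid $T$, so their negations form a CNF extending $(T,F)$.

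A term of group $i\ge1$ is true only if $\vec v\in I_i$. As the sets $F,I_1,\ldots,I_r$ are pairwise disjoint, so are the groups. This gives the lower bound. □

**Theorem 11.** *From a scheme one can compute in polynomial time*

1. *a $(2W+2\rho+\tau+4)$-interval function $f$ and a number $K^*$ such that $\mathrm{dnf}(f)\ge K^*$, with equality if and only if the scheme has a solution;*
2. *a $(3W+3\rho+2\tau+6)$-interval function $f'$ and a number $L^*$ such that $\mathrm{lit}(f')\ge L^*$, with equality if and only if the scheme has a solution.*

**Proof :** For the first part run Algorithm 7, computing the numbers $\mathrm{dnf}(I_i)$ by the polynomial-time algorithm for one interval [10]. The claim about $\mathrm{dnf}(f)$ follows from Lemmas 8, 9 and 10.

It remains to count the intervals. The set $T$ is a union of $W+\rho+2$ intervals. In step 2, and for each $j$ in step 3, the vectors put into $T$ and $F$ together form one interval. So $T\cup F$ is a union of $W+\rho+\tau+2$ intervals. Both sets contain the number $0$, and hence their complements need no more intervals than they do. Thus $r\le W+\rho+\tau+2$, and $f$ has at most $(W+\rho+2)+r$ intervals.

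For the second part, split each interval of step 6 into at most two one-sided intervals. Call the pieces $I_1,\ldots,I_r$ again and define $f'$ by step 7. This at most doubles $r$. Put
$$L^*=rK+K'+\sum_{i=1}^r\ \sum_{p}\,(r-1+|p|),$$
where $p$ runs through the prime implicants of $I_i$ and $|p|$ is the number of literals of $p$.

The proof of Lemma 10 applies to $f'$ without change. By Lemma 4, the groups $i\ge1$ of any DNF of $f'$ have at least as many literals as the double sum. By Lemma 9, group $0$ has $K$ terms with at least $rK+K'$ literals in total. If the scheme has no solution, group $0$ has a further term, with at least $r\ge1$ literals. If there is a solution, then (2), formed from a core CNF extending $(T,F)$ and from the prime implicants of the $I_i$, has exactly $L^*$ literals. □

## 4 Minimum DNFs of $k$-Interval Functions

By Theorem 11 it suffices to express SELECTION by schemes in which $\rho$, $W$ and $\tau$ are constants. The difficulty is that a rule prescribes only the sets from which literals are drawn. It does not say which literals appear together, so it cannot name the clauses of $\Psi$. We use the order of the variables to force this.

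Given an instance of SELECTION, put $N=n_1n_2n_3$ and $M=2N$. The scheme has variables $x_0,\ldots,x_{M-1}$ and six further pairwise disjoint sets of variables $Y_i^e$, where $i\in\{1,2,3\}$, $e\in\{0,1\}$ and $|Y_i^e|=n_i$. Put $Y_i=Y_i^0\cup Y_i^1$ and $Y=Y_1\cup Y_2\cup Y_3$, and fix $y_i^*\in Y_i^0$. The order of variables is $x_0,\ldots,x_{M-1},y_1^*,y_2^*,y_3^*$, followed by the rest of $Y$.

Define the literal $h_t$ to be $x_t$ for even $t$ and $\overline x_t$ for odd $t$. We describe vectors by the values of the $h_t$ rather than of the $x_t$. For $e\in\{0,1\}$ put
$$Z_e=\{t: 0\le t<M,\ t\equiv e \ (\mathrm{mod}\ 2)\},\qquad D_e=Z_e\setminus\{M-1\},\qquad H_e=\{h_t:t\in Z_e\},$$
and let $H=H_0\cup H_1$. For a set $D$ of indices, write $D+1=\{t+1:t\in D\}$ and define

- $B^+(D)$ as the set of vectors in which the first true literal among $h_0,h_1,\ldots$ exists and has its index in $D$;
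- $B^-(D)$ as the set of vectors in which the first false literal among $h_0,h_1,\ldots$ exists and has its index in $D$.

If $D$ consists of all indices of one parity in some range, then both sets are intervals. This is Lemma 3, applied to a vector in which all $h_t$ are false, respectively true. The first $M$ bits of such a vector alternate, which is the reason for the alternating signs of the $h_t$.

Let $C$ be a transversal clause with indices $j_1,j_2,j_3$. By the Chinese remainder theorem there is a unique $j$ with $0\le j<N$ and $j\equiv j_i \pmod{n_i}$ for all $i$. The *switch* of $C$ is $h(C)=h_{2j}$ if $C$ is negative, and $h(C)=h_{2j+1}$ if $C$ is positive. This defines a bijection between the transversal clauses and $H$.

A *numbering* lists each $Y_i$ as $y_{i,0},\ldots,y_{i,2n_i-1}$ so that $y_{i,0}=y_i^*$ and $y_{i,t}\in Y_i^{t\bmod 2}$. The second index of $y_{i,t}$ is always read modulo $2n_i$. The last column of the first table below shows the *standard clauses* for a given numbering. This column is not part of the scheme.

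**Algorithm 12.** SCHEME

**Input:** *An instance $(n_1,\Psi,\Omega,\ell)$ of SELECTION.*
**Output:** *The scheme on the above variables with the following rules and tests, where $i$ ranges over $\{1,2,3\}$ and $e$ over $\{0,1\}$.*

| Rule | Quota | Sets of literals | Standard clauses |
|---|---|---|---|
| $P$ | $3M$ | $\overline H,\ Y$ | $\overline h_t\vee y_{i,t}$ for all $t,i$ |
| $E_e$ | $\lvert D_e\rvert$ | $\overline{H_e},\ H_{1-e}$ | $\overline h_t\vee h_{t+1}$ for $t\in D_e$ |
| $\Lambda_{i,e}$ | $n_i$ | $\overline{Y_i^0},\ \overline{Y_i^1}$ | $\overline y_{i,t}\vee\overline y_{i,t+1}$ for $t\in D_e$ |
| $S^-$ | $M$ | $\overline H,\ \overline{Y_1},\ \overline{Y_2},\ \overline{Y_3}$ | $\overline h_t\vee\overline y_{1,t}\vee\overline y_{2,t}\vee\overline y_{3,t}$ for all $t$ |
| $S^+$ | $N$ | $\overline{H_1},\ Y_1^0,\ Y_2^0,\ Y_3^0$ | $\overline h_t\vee y_{1,t-1}\vee y_{2,t-1}\vee y_{3,t-1}$ for $t\in Z_1$ |
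| $U$ | $\lvert\Psi\rvert+3$ | $\{y_1^*,y_2^*,y_3^*\}\cup\{h(C):C\in\Psi\}$ | |
| $U'$ | $\ell$ | $\{h(C):C\in\Omega\}$ | |

| Test | Rules | Interval |
|---|---|---|
| (a$_e$) | $P,\ S^-$ | $B^+(Z_e)$ |
| (b$_e$) | $E_e$ | $B^-(D_e+1)$ |
| (c$_{i,e}$) | $P,\ E_e,\ \Lambda_{i,e}$ | $B^+(D_e)$ |
| (d) | $P$ | $h_t$ is true exactly for $t=0$, and some $y_i^*$ is false |
| (e) | $P$ | $h_t$ is true exactly for $2n_3\le t<4n_3$, and some variable of $Y$ is false |
| (f) | $P,\ \Lambda_{1,0},\ \Lambda_{2,0},\ \Lambda_{3,0},\ S^+$ | $B^+(Z_1)$ |
| (g) | $S^-,\ S^+,\ U,\ U'$ | all vectors |

The sets in (d) and (e) are intervals, because each fixes a prefix and forbids the next block of bits to be all ones. Note also that $4n_3<M$. The scheme has
$$\rho=13,\qquad W=2+4+12+4+4+1+1=28,\qquad \tau=2+2+6+4=14. \tag{3}$$

One may think of $t$ as time and of $Y_1,Y_2,Y_3$ as three dials. Rule $P$ assigns to each time a position on each dial. The rules $E_e$ and $\Lambda_{i,e}$ make each dial advance by one position per unit of time. At even times the dials then show every triple from $Y_1^0\times Y_2^0\times Y_3^0$ exactly once, so $S^-$ and $S^+$ supply every transversal clause together with its switch. The sets $\Psi$ and $\Omega$ enter only through $U$ and $U'$, which turn switches on.

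Lemma 13 verifies that the standard clauses behave in this way. Lemmas 14–17 show that tests (a)–(f) admit no other choice.

**Lemma 13.** *For every numbering, the standard clauses fill the quotas of their rules exactly and pass tests (a)–(f).*

**Proof :** The shapes and numbers of clauses are immediate. For $\Lambda_{i,e}$, the clause depends only on $t$ modulo $2n_i$, which gives $n_i$ clauses.

If $h_t$ is true, then $P$ forces $y_{1,t},y_{2,t},y_{3,t}$ to be true. This violates a clause of $S^-$, which proves (a). If $t\in D_e$, then $E_e$ and $P$ also force $y_{i,t+1}$, which violates a clause of $\Lambda_{i,e}$ and proves (c). If $t$ is odd, then $\Lambda_{i,0}$ forces $y_{i,t-1}$ to be false for each $i$, which violates a clause of $S^+$ and proves (f).

In test (b$_e$), some $h_t$ with $t\in D_e$ is true while $h_{t+1}$ is false. In test (d), $P$ forces all $y_{i,0}=y_i^*$. In test (e), $P$ forces all of $Y$, because $2n_3$ consecutive indices meet every residue modulo $2n_i$. □

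In the next four lemmas, $\Phi$ is a fixed solution of the scheme.

**Lemma 14.** *For all $t$ and $i$ there is exactly one $\pi_i(t)\in Y_i$ such that $\overline h_t\vee\pi_i(t)$ belongs to $\Phi(P)$. The set $\Phi(S^-)$ consists of the clauses $\overline h_t\vee\overline{\pi_1(t)}\vee\overline{\pi_2(t)}\vee\overline{\pi_3(t)}$, $0\le t<M$.*

**Proof :** Suppose that $\Phi(P)$ has no clause $\overline h_t\vee y$ with $y\in Y_i$. Make $h_t$ the only true literal of $H$, set $Y_i$ to $0$, and set $Y\setminus Y_i$ to $1$. This vector satisfies $\Phi(P)$ and every $S^-$-clause, contrary to test (a). So each of the $3M$ pairs $(t,i)$ has a clause in $\Phi(P)$, and the quota allows only one for each.

For a set $D$ of indices, let $\vec a(D)$ be the vector in which the true members of $H\cup Y$ are exactly the $h_t$ and $\pi_i(t)$ with $t\in D$ and $i\in\{1,2,3\}$. Every such vector satisfies $\Phi(P)$. By test (a), $\vec a(\{t\})$ falsifies a clause of $\Phi(S^-)$. The only $S^-$-clause false on it is the one in the statement. These $M$ clauses exhaust the quota. □

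We keep the notation $\vec a(D)$ from this proof.

**Lemma 15.** *$\Phi(E_e)=\{\overline h_t\vee h_{t+1}: t\in D_e\}$ for $e\in\{0,1\}$.*

**Proof :** Let $t\in D_e$. Make $h_0,\ldots,h_t$ true and $h_{t+1}$ false. For $s>t+1$, make $h_s$ true exactly if $s\in Z_{1-e}$. By test (b$_e$), this vector falsifies some clause $\overline h_s\vee h_{s'}$ of $\Phi(E_e)$. Since $s\in Z_e$ and $h_s$ is true, we have $s\le t$. Since $s'\in Z_{1-e}$ and $h_{s'}$ is false, we have $s'=t+1$. The quota is $|D_e|$, so
$$\Phi(E_e)=\{\overline h_{\sigma(t)}\vee h_{t+1}:t\in D_e\}$$
for a map $\sigma:D_e\to D_e$ with $\sigma(t)\le t$.

Suppose that some $s\in D_e$ is not a value of $\sigma$. Then $\vec a(\{s\})$ satisfies $\Phi(E_e)$. It also satisfies $\Phi(P)$, and it satisfies $\Phi(\Lambda_{1,e})$ because only one variable of $Y_1$ is true. This contradicts test (c$_{1,e}$). Hence $\sigma$ is a permutation, and $\sigma(t)\le t$ forces it to be the identity. □

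**Lemma 16.** *There is a numbering such that $\pi_i(t)=y_{i,t}$ for all $i$ and $t$. For this numbering, each $\Phi(\Lambda_{i,e})$ consists of the standard clauses.*

**Proof :** Fix $i$ and let $t\in D_e$. The vector $\vec a(\{t,t+1\})$ lies in $B^+(D_e)$. It satisfies $\Phi(P)$, and by Lemma 15 it satisfies $\Phi(E_e)$. By test (c$_{i,e}$) it falsifies a clause of $\Phi(\Lambda_{i,e})$. Therefore
$$\overline{\pi_i(t)}\vee\overline{\pi_i(t+1)}\ \in\ \Phi(\Lambda_{i,e})\qquad(t\in D_e), \tag{4}$$
and one of $\pi_i(t),\pi_i(t+1)$ lies in $Y_i^0$ and the other in $Y_i^1$. Test (d), applied to $\vec a(\{0\})$, gives $\pi_i(0)=y_i^*$. Hence $\pi_i(t)\in Y_i^{t\bmod 2}$ for all $t$. Test (e), applied to $\vec a(\{2n_3,\ldots,4n_3-1\})$, gives
$$Y_i=\{\pi_i(t): 2n_3\le t<4n_3\}. \tag{5}$$

The indices in (5) are smaller than $M-1$. So by (4) and (5), each of the $n_i$ variables $y\in Y_i^e$ occurs in $\Phi(\Lambda_{i,e})$. This set has at most $n_i$ clauses, each with exactly one variable of $Y_i^e$. Thus $y$ occurs in exactly one of them. Let $\nu(y)$ be the other variable of that clause. Doing this for both values of $e$ defines a map $\nu:Y_i\to Y_i$. By (4), $\pi_i(t+1)=\nu(\pi_i(t))$ for all $t<M-1$.

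The iterates of a point under a self-map of a $2n_i$-element set enter a cycle after fewer than $2n_i\le 2n_3$ steps. By (5), the cycle entered from $y_i^*$ is the whole of $Y_i$. So $\pi_i(0),\ldots,\pi_i(2n_i-1)$ lists $Y_i$, and $\pi_i$ has period $2n_i$. This is the required numbering. The clauses (4) are the standard ones, and they exhaust the quota. □

**Lemma 17.** *For the numbering of Lemma 16, $\Phi(S^+)$ consists of the standard clauses.*

**Proof :** Let $t$ be odd and make $h_t$ the only true literal of $H$. For each $i$, let $y_{i,t}$ be the only true variable of $Y_i^1$, and let $y_{i,t-1}$ be the only false variable of $Y_i^0$. This vector satisfies $\Phi(P)$. It also satisfies $\Phi(\Lambda_{i,0})$, whose only clause containing $\overline y_{i,t}$ is $\overline y_{i,t-1}\vee\overline y_{i,t}$. By test (f) it falsifies a clause of $\Phi(S^+)$, which can only be $\overline h_t\vee y_{1,t-1}\vee y_{2,t-1}\vee y_{3,t-1}$. These $N$ clauses exhaust the quota. □

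**Lemma 18.** *The scheme produced by Algorithm 12 has a solution if and only if the instance of SELECTION is positive.*

**Proof :** Given a numbering, identify $z_{i,j}$ with $y_{i,2j}$, so that $z_{i,0}=y_i^*$. The standard clauses of $S^+$, together with those of $S^-$ for even $t$, are then exactly the clauses
$$\overline{h(C)}\vee C\qquad(C\text{ transversal}). \tag{6}$$
Each remaining standard clause of $S^-$ contains a negated variable of $Y_1^1$.

(*if* part) Let $A\subseteq\Omega$ with $|A|\le\ell$ make (1) unsatisfiable. Take the standard clauses for any numbering, all $U$-clauses, and $\Phi(U')=\{h(C):C\in A\}$. Tests (a)–(f) are passed by Lemma 13. A vector satisfying $\Phi(U)$, $\Phi(U')$ and (6) would satisfy (1). So test (g) is passed as well.

(*only if* part) Let $\Phi$ be a solution. By Lemmas 14, 16 and 17, there is a numbering for which $\Phi(S^-)$ and $\Phi(S^+)$ are standard. Put $A=\{C\in\Omega: h(C)\in\Phi(U')\}$, so that $|A|\le\ell$. Suppose that (1) has a model. Use it to assign values to the sets $Y_i^0$, set all $Y_i^1$ to $0$, and make $h(C)$ true exactly for $C\in\Psi\cup A$. This vector satisfies $\Phi(S^-)$, $\Phi(S^+)$, $\Phi(U)$ and $\Phi(U')$, contrary to test (g). Hence (1) is unsatisfiable. □

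**Theorem 19.** *Let the input consist of a $k$-interval function $f$, given by $n$-bit endpoints, and an integer $s$.*

1. *For every fixed $k\ge100$, deciding whether $\mathrm{dnf}(f)\le s$ is $\Sigma_2^p$-complete.*
2. *For every fixed $k\ge157$, deciding whether $\mathrm{lit}(f)\le s$ is $\Sigma_2^p$-complete.*

**Proof :** Since $f$ has a DNF with at most $2kn+1$ terms, an optimal DNF has polynomial size in either measure. We can guess it and compare it with $f$ on all vectors, so both problems belong to $\Sigma_2^p$.

Algorithm 12 runs in polynomial time, as its number of variables and its quotas are $O(n_1^3)$. Hardness now follows from Lemma 5, Lemma 18 and Theorem 11. By (3), the numbers of intervals are at most
$$2\cdot28+2\cdot13+14+4=100\qquad\text{and}\qquad 3\cdot 28+3\cdot 13+2\cdot 14+6=157.$$
□

**Corollary 20.** *Both problems of Theorem 19 remain $\Sigma_2^p$-complete if $f$ is given by a decision tree or an OBDD with at most $2k$ inner nodes on each level. They remain so if a DNF of $f$, a CNF of $f$, and the list of all prime implicants of $f$ are supplied as well.*

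**Proof :** It suffices to compute all these objects from the endpoints in polynomial time. The tree and the OBDD were described in Section 2, and the leaves of the tree give a DNF and a CNF. By Lemma 4, $f$ is a conjunction of the complements of at most $2k+2$ one-sided intervals. Every prime implicant of a conjunction is a conjunction of prime implicants of the factors, one for each factor. So we can list at most $(n+1)^{2k+2}$ candidates and discard the inconsistent and the absorbed ones. □

**Corollary 21.** *Given a $100$-interval function by its endpoints, together with a DNF representing it, deciding whether this DNF has the minimum number of terms is $\Pi_2^p$-complete.*

**Proof :** Membership follows from Theorem 19. For hardness, apply Algorithms 12 and 7 to an instance of SELECTION. Form a core CNF from the standard clauses for some numbering and from arbitrary $U$-clauses and $U'$-clauses. Add the clause which is false exactly when $\vec g=\vec g_J$, where $J$ is the set of rules of test (g). By Lemmas 8 and 13, these $K+1$ clauses extend $(T,F)$.

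Formula (2), with minimum DNFs of the $I_i$ computed by [10], now gives a DNF of $f$ with $K^*+1$ terms. By Theorem 11 and Lemma 18, it is minimum if and only if the instance is negative. □

## 5 Conclusions

We have shown that minimizing the number of terms of a DNF, which takes polynomial time for one interval, is $\Sigma_2^p$-complete for $100$ intervals. By Corollary 21, no kind of lower-bound certificate that can be checked in polynomial time is tight for all $100$-interval functions, unless the polynomial hierarchy collapses to NP.

The following questions are not answered by our results.

1. **Small numbers of intervals.** We have not tried to optimize the constant $100$. What is the least $k$ for which minimization is NP-hard, and the least $k$ for which it is $\Sigma_2^p$-hard? In particular, is the case $k=2$ polynomial?

2. **Approximation.** Our reduction separates $K^*$ terms from $K^*+1$. Is there a polynomial-time approximation scheme for every fixed $k$?

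3. **Disjoint DNFs.** The variant in which no vector may satisfy two terms was also studied in [10]. For $k$-interval functions it belongs to NP, because a cover by disjoint implicants can be verified by counting truepoints. Is it polynomial for every fixed $k$?
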